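\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\title{Average Envy-freeness with Quotas:\\ Exact for Two Agents, Tight Approximation for Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Average envy-freeness up to one item (AEF-1) compares bundles of indivisible items by their value per item. Under quotas on the bundle sizes, an AEF-1 allocation need not exist. For $m$ items and a fixed number $n$ of agents with non-negative additive valuations, Han, Tao and Xia gave a polynomial-time algorithm that either rules out AEF-1 or finds a $(1-\frac4{mn})$-AEF-1 allocation.

We improve this theorem in three ways. For two agents, we decide and find exact AEF-1 in polynomial time. For any number of agents, if the quota allows all agents to receive at least one item, a $3/4$-AEF-1 allocation always exists and can be found in polynomial time. Beating $3/4$ is NP-hard, even for binary valuations that admit an allocation with no average envy. For arbitrary feasible quotas, we come within $\varepsilon$ of the best ratio of the instance in time $(n/\varepsilon)^{O(n^2)}$ times a polynomial whose degree does not depend on $n$.
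\end{abstract}

\section{Introduction}

When papers are assigned to reviewers or shifts to workers, the number of items each person receives is restricted in advance, and it may differ between people. It is then natural to compare bundles by their value per item. Han, Tao and Xia~\cite{HTX} formalized this comparison as \emph{average envy-freeness} (AEF). Its relaxation AEF-1 lets an agent disregard one item from either of the two bundles being compared. AEF-1 can always be achieved when bundle sizes are free, but a \emph{quota} on the sizes can make it impossible.

\begin{ex}\label{ex:three}
Two reviewers must take three papers each. Both value three of the six papers at $1$ and the others at $0$. In the most even split, the bundles have values $(1,1,0)$ and $(1,0,0)$. The second reviewer can disregard one of her own zeros and compare $1/2$ with $2/3$. She can also disregard a good paper of the first reviewer and compare $1/3$ with $1/2$. At best she reaches $3/4$ of the other average.
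\end{ex}

The main approximation result of~\cite[Theorem 5]{HTX} is an algorithm that either correctly reports that no AEF-1 allocation satisfies the quota, or finds one that is $(1-\frac4{mn})$-AEF-1. The degree of its running time grows quadratically with the number of agents, and it may return nothing when AEF-1 is impossible. Moreover, the accompanying hardness result for fixed $n$ needs $n\ge3$, so it does not show that two agents require any approximation. This leads us to ask: \textbf{how close to AEF-1 can an efficient algorithm get under a quota?}

\subsection{Approximate Average Envy-freeness}

Let $u_i(S)$ be agent $i$'s average value for the items of $S$, with $u_i(\emptyset)=0$.

\begin{dfn}[$\alpha$-AEF-1~\cite{HTX}]
For $\alpha\in[0,1]$, an allocation $A$ is $\alpha$-AEF-1 if every ordered pair of distinct agents $i,h$ with $A_i\cup A_h\ne\emptyset$ has an item $g\in A_i\cup A_h$ with $u_i(A_i\setminus\{g\})\ge\alpha\,u_i(A_h\setminus\{g\})$.
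\end{dfn}

AEF-1 is the case $\alpha=1$. We write $\alpha(A)$ for the largest $\alpha\in[0,1]$ for which $A$ is $\alpha$-AEF-1, and $\alpha^*$ for the maximum of $\alpha(A)$ over the allocations satisfying the quota.

\subsection{Our contribution}

Table~\ref{tbl} compares our results with those of~\cite{HTX}. Valuations are non-negative and additive throughout.

For two agents we remove the approximation altogether (Theorem~\ref{thm:two}). The exact problem is NP-complete for every fixed $n\ge3$~\cite[Theorem 4]{HTX}, so this settles the remaining case.

For an unrestricted number of agents we determine the optimal ratio. Call a quota \emph{inclusive} if some allocation satisfying it has no empty bundle. Every inclusive quota admits a $3/4$-AEF-1 allocation, which a picking sequence finds (Theorem~\ref{thm:pick}). Thus Example~\ref{ex:three} is a worst case. No larger ratio is achievable in polynomial time unless $\mathrm P=\mathrm{NP}$, even when an AEF allocation is promised (Theorem~\ref{thm:hard}). Without inclusiveness, the same holds for every positive ratio (Proposition~\ref{prop:empty}).

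Finally, for any feasible quota we reach the ratio $\alpha^*-\varepsilon$ with a running time in which the exponent of the input size does not depend on $n$ (Theorem~\ref{thm:fpt}).

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
$n$ & \textbf{Quota} & \textbf{Han, Tao and Xia} & \textbf{This paper}\\
\midrule
$2$ & Any & $1-\frac4{mn}$ or NO & Exact, in P\\
\midrule
General & Inclusive & No approximation given & $3/4$ always, in polynomial time\\
 & & & NP-hard to exceed $3/4$\\
\midrule
Parameter & Any & $1-\frac4{mn}$ or NO & $\alpha^*-\varepsilon$ always\\
 & & Time $(mn)^{O(n^2)}|\mathcal I|^{O(1)}$ & Time $(n/\varepsilon)^{O(n^2)}|\mathcal I|^{O(1)}$\\
\bottomrule
\end{tabular}
\caption{Ratios for AEF-1 with a feasible quota. $|\mathcal I|$ is the input length.}\label{tbl}
\end{table}

\section{Related Works}

The closest work is~\cite{HTX}, which also solves the exact problem for binary valuations and fixed $n$. We know of no later improvement of its results on AEF-1 with a quota.

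Picking sequences are a standard tool for agents with unequal entitlements~\cite{CISZ,CSS}. With the bundle sizes $q_i\ge1$ as weights, the sequence of Chakraborty et al.~\cite{CISZ} is weighted envy-free up to one item. This translates into the AEF-1 ratio $1-1/q_h$ towards a bundle of size $q_h\ge2$. It therefore gives $1/2$ in general, and $1-1/q$ when all sizes are at least $q$. Our sequence is of the same kind, with weights $q_i-1$ and a specific tie-breaking rule. Bogomolnaia~\cite{Bog} also compares averages under exact quotas, and finds a queue that is ordinally envy-free up to one \emph{upgrade}. Mancho et al.~\cite{MMP} study envy up to an \emph{exchange} of items between equal-sized bundles, and use a forward-then-backward order for bundles of size two. Both relaxations differ from removing an item.

We borrow three further ideas. The reduction to agents with a common ranking is due to Bouveret and Lema\^itre~\cite{BL}. Ordering transfers by their ratio of gain to loss comes from the adjusted winner procedure~\cite{BT}. Merging sparsified tables along a balanced tree is familiar from approximation schemes for \textsc{Subset Sum} and \textsc{Partition}; see, for example,~\cite{BN}.

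\section{Preliminaries}

\paragraph{Problem Instance}
An instance $\mathcal I$ has agents $N=[n]$ with $n\ge2$, a set $M$ of $m$ items, and additive valuations $v_i$ with non-negative rational item values. An allocation $A=(A_1,\dots,A_n)$ partitions $M$. It is AEF if $u_i(A_i)\ge u_i(A_h)$ for all $i,h$, where $u_i(S)=v_i(S)/|S|$ for $S\neq\emptyset$.

\paragraph{Quota}
A quota $Q$ gives each agent an interval of permitted bundle sizes. We assume that $Q$ is \emph{feasible}, meaning that some allocation satisfies it. Feasibility and inclusiveness are easy to test from the endpoints of the intervals, and a witnessing size vector can be found greedily.

\paragraph{Removing an Item}
Let $v_i^-(S)$ be the value of $S$ without its most valuable item for $i$, and $v_i^+(S)$ its value without the least valuable item. Put $u_i^\pm(S)=v_i^\pm(S)/(|S|-1)$. All four quantities are $0$ when $|S|\le1$. We always have $u_i^-(S)\le u_i(S)$ and $u_i^+(S)\le2u_i(S)$, and we have $u_i(S)\le u_i^+(S)$ when $|S|\ge2$. An allocation is $\alpha$-AEF-1 exactly when, for all $i\ne h$,
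\begin{equation}\label{eq:def}
u_i(A_i)\ge\alpha\,u_i^-(A_h)\qquad\text{or}\qquad u_i^+(A_i)\ge\alpha\,u_i(A_h).
\end{equation}

\section{AEF-1 with a quota for two agents}

With two agents, deciding whether an AEF allocation exists is NP-complete~\cite[Theorem 1]{HTX}, and AEF-1 can be impossible under a quota. Nevertheless, AEF-1 is tractable.

\begin{thm}\label{thm:two}
For two agents and any quota $Q$, one can decide in polynomial time whether an AEF-1 allocation satisfying $Q$ exists, and find one if it does.
\end{thm}

\begin{proof}[Proof Sketch]
Fix the bundle sizes and describe agent 1's bundle by the ranks of its items. We search among sets of ranks, starting from evenly spread ones. Either we find a set that both agents accept, and a picking sequence turns it into an allocation, or we find integers $K$ and $j$ with the following property. Agent 1 is satisfied whenever $A_1$ contains more than $j$ of her top $K$ items. Agent 2 is satisfied whenever $A_1$ contains at most $j$ of agent 2's top $K$ items.

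If the two top-$K$ sets differ, both conditions can be met at once. If they coincide, it suffices to test agent 1's best allocation among those giving her at most $j$ of these items, and agent 2's best allocation among the rest. Appendix~\ref{apx:two} contains the full proof.
\end{proof}

\section{Approximation for any number of agents}

Define
\[
\gamma(1)=\gamma(2)=1,\qquad \gamma(q)=\max\Big\{\frac34,\;1-\frac1q\Big\}\quad\text{for }q\ge3.
\]
Given an inclusive quota, fix permitted sizes $q_1,\dots,q_n\ge1$ with sum $m$, and number the agents so that $q_1\le\dots\le q_n$.

\paragraph{Picking Sequence}
Every agent has a turn at time $0$. An agent with $q_i\ge2$ has further turns at the times $k/(q_i-1)$ for $k=1,\dots,q_i-1$. Turns are taken in order of time. Ties are broken in the order $1,\dots,n$ at time $0$, and in the order $n,\dots,1$ at all later times. In her turn, an agent takes her most valuable remaining item.

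\begin{thm}\label{thm:pick}
The picking sequence gives each agent $i$ exactly $q_i$ items, and \eqref{eq:def} holds with $\alpha=\gamma(q_i)$ for all $h\neq i$. In particular, every inclusive quota admits a $3/4$-AEF-1 allocation, computable in polynomial time from the agents' rankings alone.
\end{thm}

\begin{proof}
The sizes are correct by construction. Fix $i\ne h$, and let $a_0\ge\dots\ge a_{q_i-1}$ be $i$'s values for her own picks. We may assume $q_h\ge2$, since otherwise $u_i^-(A_h)=0$.

\emph{Case $q_i\ge4$.} For $t\in(0,1]$, let $f(t)$ be the value of $i$'s last pick strictly before time $t$. The function $f$ is non-increasing and $\int_0^1f=u_i^+(A_i)$. An item picked at time $t>0$ is worth at most $f(t)$ to $i$. Disregarding $h$'s first pick gives
\[
u_i^-(A_h)\le\frac1{q_h-1}\sum_{k=1}^{q_h-1}f\Big(\frac k{q_h-1}\Big)\le\int_0^1f=u_i^+(A_i)\le\frac{q_i}{q_i-1}\,u_i(A_i).
\]

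\emph{Case $q_i\le3$ and $h<i$.} Here $q_h\le q_i$, and $i$ precedes $h$ in ties at positive times. If $q_h=2$, the second pick of $h$ comes after all picks of $i$, so $u_i^-(A_h)\le u_i(A_i)$. If $q_h=q_i=3$, then $u_i^-(A_h)\le(a_1+a_2)/2\le u_i(A_i)$.

\emph{Case $q_i\le3$ and $h>i$.} Every item of $A_h$ is worth at most $a_0$ to $i$. This settles $q_i=1$, where $u_i(A_i)=a_0$, and $q_i=2$, where $u_i^+(A_i)=a_0$. If $q_i=3$, then $q_h\ge3$, so $h$ makes at most $(q_h+1)/2\le2q_h/3$ picks in the time interval $[0,1/2]$. Her other picks are worth at most $a_1$ to $i$. Hence
\[
u_i(A_h)\le\frac{2a_0+a_1}3\le\frac43\cdot\frac{a_0+a_1}2=\frac43\,u_i^+(A_i).\qedhere
\]
\end{proof}

The next theorem shows that $\gamma(q)$ is optimal for every $q\ge3$, both for existence and for computation.

\begin{thm}\label{thm:hard}
Fix $q\ge3$. Consider binary valuations and the quota that gives every agent exactly $q$ items.
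\begin{enumerate}
\item Some instance with two agents has $\alpha^*=\gamma(q)$.
\item When $n$ is part of the input, it is NP-hard to distinguish instances that have an AEF allocation satisfying the quota from instances with $\alpha^*=\gamma(q)$.
\end{enumerate}
\end{thm}

\begin{proof}
An agent \emph{likes} the items she values at $1$. Theorem~\ref{thm:pick} gives $\alpha^*\ge\gamma(q)$. If $v_i(A_i)\le1$ and $v_i(A_h)\ge2$, then
\[
\frac{u_i(A_i)}{u_i^-(A_h)}\le1-\frac1q\qquad\text{and}\qquad\frac{u_i^+(A_i)}{u_i(A_h)}\le\frac q{2(q-1)}\le\frac34 .
\]
So every allocation that satisfies the quota and has $\alpha(A)>\gamma(q)$ has the following property.
\begin{quote}
$(*)$ An agent who likes two items of some bundle likes two items of her own bundle.
\end{quote}
For part 1, take $2q$ items and two agents who like the same three. Then $(*)$ always fails.

For part 2 we reduce from the NP-complete problem \textsc{3-Dimensional Matching}~\cite{GJ}. Given disjoint sets $W,X,Y$ of size $k$ and a set $\mathcal T\subseteq W\times X\times Y$, it asks whether $\mathcal T$ contains $k$ disjoint triples.

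The \emph{core} items are the elements of $X\cup Y$ and two items $a_\tau,b_\tau$ for each $\tau\in\mathcal T$. For $\tau=(w,x,y)$, the pairs $\{a_\tau,x\}$, $\{b_\tau,y\}$ and $\{a_\tau,b_\tau\}$ are \emph{legal}. All other pairs of core items are illegal. There is also a set $S$ of further items, and there are three kinds of agents.
\begin{itemize}
\item \emph{Choosers.} Each $w\in W$ is an agent who likes $S\cup X\cup\{a_\tau:w\in\tau\}$. Each $\tau=(w,x,y)$ is an agent who likes $S\cup\{a_\tau,b_\tau,y\}$. There are exactly twice as many core items as choosers.
\item \emph{Guards.} Each illegal pair has an agent who likes that pair and one new private item.
\item \emph{Holders.} If there are $n'$ choosers and guards in total, we add $n'+1$ agents who like only $S$.
\end{itemize}
Thus $n=2n'+1$. We set $|S|=2n'+2$ and add worthless items until $m=qn$.

$(\Rightarrow)$ Suppose a matching exists. For a triple $\tau=(w,x,y)$ in the matching, give $\{a_\tau,x\}$ to $w$ and $\{b_\tau,y\}$ to $\tau$. Give $\{a_\tau,b_\tau\}$ to every other $\tau$. Give each guard her private item and each holder two items of $S$, and fill all bundles with worthless items. Choosers and holders value their own bundles at $2$ and all bundles at most $2$. Guards value their own bundles at $1$ and all bundles at most $1$. The sizes are equal, so the allocation is AEF.

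$(\Leftarrow)$ Suppose $A$ satisfies the quota and $\alpha(A)>\gamma(q)$. Since $|S|>n$, some bundle contains two items of $S$. By $(*)$ every holder has two items of $S$, which exhausts $S$. By $(*)$ again, every chooser has two core items that she likes, which exhausts the core. Each guard therefore values her bundle at most $1$, so $(*)$ forces every chooser's pair to be legal. Hence each $w$ holds $\{a_\tau,x\}$ for some $\tau=(w,x,y)$, and agent $\tau$ must then hold $\{b_\tau,y\}$. These $k$ triples are disjoint.
\end{proof}

In particular, unless $\mathrm P=\mathrm{NP}$, the guarantee of~\cite[Theorem 5]{HTX} has no polynomial-time extension to general $n$ with any ratio above $3/4$. The assumption of inclusiveness in Theorem~\ref{thm:pick} cannot be dropped either.

\begin{prop}\label{prop:empty}
If the quota may force empty bundles and $n$ is part of the input, it is NP-hard to distinguish $\alpha^*=1$ from $\alpha^*=0$, even for binary valuations.
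\end{prop}

\begin{proof}
We reduce from \textsc{Graph 3-Colorability}~\cite{GJ}. The items are the vertices. Three agents value every item at $0$ and have unrestricted sizes. Each edge is an agent who likes its endpoints and must receive nothing. For any $\alpha>0$, an edge agent satisfies \eqref{eq:def} towards all others exactly when her endpoints lie in different bundles.
\end{proof}

\section{Approximation for a small number of agents}

When $n$ is small, we can approach the best ratio of the given instance. The algorithm of~\cite{HTX} guesses a removed item for every ordered pair of agents, and then records exact bundle sizes and additively rounded values. Each of these steps puts a power of $n$ in the exponent of $m$. We avoid all three.

\paragraph{Step 1: truncation}
Each agent replaces by $0$ all values far below her $n$-th largest value. Call the new valuations $w_i$.

\paragraph{Step 2: merging}
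The \emph{signature} of a partial allocation $B$ lists $|B_h|$, $w_i(B_h)$, $w_i^-(B_h)$ and $w_i^+(B_h)$ for all $i,h$. We merge partial allocations along a balanced binary tree on the items. At each node we keep one allocation per cell of a geometric grid on the signatures. In particular, sizes are recorded only approximately.

\paragraph{Step 3: repair}
For each allocation at the root whose sizes nearly satisfy $Q$, we move a few items, none of them among any agent's favorites in their bundle, so that $Q$ holds exactly. We return the repaired allocation with the largest ratio.

\begin{thm}\label{thm:fpt}
Given an instance $\mathcal I$, a feasible quota $Q$ and $\varepsilon\in(0,1)$, the algorithm returns an allocation $A$ satisfying $Q$ with $\alpha(A)\ge\alpha^*-\varepsilon$. It runs in time $(n/\varepsilon)^{O(n^2)}|\mathcal I|^{O(1)}$, where the hidden constants are absolute.
\end{thm}

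\begin{proof}[Proof Sketch]
The signature of a union is a monotone homogeneous function of the signatures of its parts, so the relative error grows only with the depth of the tree. After truncation, each coordinate meets only $(n\log(2m)/\varepsilon)^{O(1)}$ grid intervals. For the entry representing an optimal allocation, each moved item is worth $O(n/\varepsilon)$ times any agent's own average, and only a small fraction of each bundle is moved. Appendix~\ref{apx:fpt} gives the parameters and the full proof.
\end{proof}

Taking $\varepsilon=\frac4{mn}$ and answering NO when $\alpha(A)<1-\varepsilon$ recovers~\cite[Theorem 5]{HTX}. A finer grid in that paper would also reduce its error. What is new in Theorem~\ref{thm:fpt} is the running time, and the guarantee on instances with no AEF-1 allocation.

\section{Conclusion and Future Work}

AEF-1 with a quota is solvable exactly for two agents, and it has an approximation scheme parameterized by the number of agents. For inclusive quotas and general $n$, the ratio $3/4$ is both the best that always exists and, unless $\mathrm P=\mathrm{NP}$, the best achievable in polynomial time.

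It remains open whether the exponent $O(n^2)$ in Theorem~\ref{thm:fpt} can be lowered. It would also be interesting to know whether $3/4$-AEF-1 is compatible with Pareto optimality among the allocations satisfying an inclusive quota.

\appendix
\section{Full Proofs}

\subsection{Theorem~\ref{thm:two}}\label{apx:two}

We try each of the at most $m+1$ permitted size pairs $(p,q)$, naming the agents so that $|A_1|=p\le q$. If $p\le1$, we test all allocations. So let $p\ge2$, and put
\[
\kappa=\frac{p-1}{m-1},\qquad\mu=1-\kappa,\qquad\rho=\frac\kappa\mu=\frac{p-1}q .
\]
Then $0<\kappa<\frac12<\mu$ and $0<\rho<1$.

\paragraph{Rank sets}
Each agent fixes a ranking of the items, with values $y_i(1)\ge\dots\ge y_i(m)$. A \emph{rank set} is a $p$-subset $X\subseteq[m]$. Agent $i$ \emph{accepts} $X$ if she satisfies \eqref{eq:def} with $\alpha=1$ when $A_1$ occupies the ranks $X$ in her own ranking.

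Write $X(t)=|X\cap[t]|$, and write $X\ge X'$ if $X(t)\ge X'(t)$ for all $t$. In that case the $k$-th best rank of $X$ is at least as good as that of $X'$ for every $k$, and the reverse holds for the complements. So the rank sets accepted by agent 1 are closed upwards, and those accepted by agent 2 are closed downwards.

Suppose both agents accept $X$. Let agent 1 pick at the turns in $X$ and agent 2 at the other turns, each taking her best-ranked remaining item. The item picked at turn $t$ has rank at most $t$ for its picker. So $A_1$ has a rank set $\ge X$ for agent 1 and a rank set $\le X$ for agent 2, and the allocation is AEF-1.

\paragraph{Paths}
For an \emph{index} $t\in[m-1]$, let $d_t=y_1(t)-y_1(t+1)\ge0$ and $c_t=y_2(t)-y_2(t+1)\ge0$. Define
\[
\phi(X)=\sum_{t=1}^{m-1}d_t\big(X(t)-\kappa t\big),\qquad
\psi(X)=\sum_{t=1}^{m-1}c_t\big(X(t)-\kappa t-\mu\big).
\]
Extending $y_i$ additively to sets and summing by parts gives
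\begin{align*}
\phi(X)&=\mu\,y_1(X\setminus\{m\})-\kappa\,y_1([m]\setminus X)&&\text{if }m\in X,\\
\psi(X)&=\mu\,y_2(X\setminus\{1\})-\kappa\,y_2([m]\setminus X)&&\text{if }1\in X.
\end{align*}
Since $\kappa/\mu=(p-1)/q$, agent 1 accepts $X$ if $m\in X$ and $\phi(X)\ge0$. Likewise, agent 2 accepts $X$ if $1\in X$ and $\psi(X)\le0$.

A \emph{path} is a rank set containing $1$ and $m$. Equivalently, it is an integer sequence from $X(1)=1$ to $X(m-1)=p-1$ with increments in $\{0,1\}$. To \emph{raise} an index $t$ is to add $1$ to $X(t)$. A path is \emph{good} if $\phi(X)\ge0\ge\psi(X)$. Both agents accept a good path.

We use one symmetry, the \emph{mirror}. Reverse the ranks by $s\mapsto m+1-s$, and exchange $d_t$ with $c_{m-t}$. The quantity $X(t)-\kappa t$ becomes $\mu-(X(m-t)-\kappa(m-t))$. So the mirror maps paths to paths, reverses the order on rank sets, and exchanges $\phi$ with $-\psi$.

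\paragraph{Critical indices}
The paths $L(t)=\lfloor\kappa t+\mu\rfloor$ and $U(t)=\lceil\kappa t\rceil$ are mirror images, and $\psi(L)\le0\le\phi(U)$. Let $\theta_t$ be the fractional part of $\kappa t$, and call $t$ \emph{critical} if $0<\theta_t<\kappa$.

At a non-critical index, $L(t)=U(t)$ and $L(t)-\kappa t\in[0,\mu]$. At a critical index, $L(t)=\kappa t-\theta_t$ and $U(t)=L(t)+1$. The indices $1$ and $m-1$ are not critical. Since $2\kappa<1$, the neighbors of a critical $t$ are non-critical, with $L(t-1)=L(t)$ and $L(t+1)=L(t)+1$. Hence raising any set of critical indices in $L$ gives a path.

\begin{lem}\label{lem:search}
In polynomial time one can find either a good path, or a critical index $K$ with $\phi(F)<0<\psi(G)$. Here $j=\lfloor\kappa K\rfloor$, $F$ is the largest path with $F(K)=j$, and $G$ is the smallest path with $G(K)=j+1$.
\end{lem}

\begin{proof}
We stop as soon as a good path is found.

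\emph{Step 1: choosing $K$.}
Starting from $L$, raise the critical indices in non-increasing order of $d_t/(c_t+d_t)$, reading $0/0$ as $0$. This ends at $U$, so there is a first path $P^+$ with $\phi(P^+)\ge0$. Unless it is good, $\psi(P^+)>0$, and so $P^+\ne L$. Let $P^-$ be its predecessor and $K$ the index just raised. Then $\phi(P^-)<0$ and $d_K>0$. Also $c_K>0$: otherwise all indices raised so far have $c_t=0$, which gives $\psi(P^+)=\psi(L)\le0$.

Rescale the two valuations so that $c_K=d_K=1$. Put $\theta=\theta_K$ and $x_t=P^-(t)-\kappa t$, and let $C$ be the set of critical indices other than $K$. A raised index $t\in C$ has $x_t>\mu$ and $d_t\ge c_t$. An unraised one has $x_t=-\theta_t$ and $d_t\le c_t$. The inequalities $\phi(P^-)<0<\psi(P^+)$ read
\begin{equation}\label{eq:pair}
\sum_{t\ne K}d_tx_t<\theta,\qquad\sum_{t\ne K}c_t(\mu-x_t)<\kappa-\theta .
\end{equation}
Adding them gives
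\begin{equation}\label{eq:budget}
\sum_{t\ne K}\big(d_tx_t+c_t(\mu-x_t)\big)<\kappa .
\end{equation}
The summand equals both $\mu c_t+x_t(d_t-c_t)$ and $\mu d_t+(x_t-\mu)(d_t-c_t)$. It is therefore at least $\mu\max\{c_t,d_t\}$ for $t\in C$. For non-critical $t$ it is at least $\mu\min\{c_t,d_t\}$, since $x_t\in[0,\mu]$. In particular, all summands are non-negative.

\emph{Step 2: excluding large differences.}
Call an index \emph{free} if it is not in $\{1,K-1,K,K+1,m-1\}$. Suppose a free index $t$ has $d_t>1$. By \eqref{eq:budget}, $t$ is non-critical, and
\[
0\le x_t<\kappa,\qquad c_t<d_t,\qquad c_t+\sum_{s\in C}c_s<\rho .
\]
From $0\le x_t<\kappa<\frac12$ we get $U(t-1)=U(t)$ and $U(t+1)=U(t)+1$. As $t$ is free, lowering $K$ and raising $t$ in $U$ gives a path $Z$. It has $\phi(Z)\ge-\theta+d_t>0$.

The only negative terms in the first sum of \eqref{eq:pair} come from unraised indices $s\in C$, which have $d_s\le c_s$. So $c_tx_t\le d_tx_t<\theta+\sum_{s\in C}\theta_sc_s$, and
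\begin{align*}
\psi(Z)&\le-\theta-\mu+\sum_{s\in C}c_s(\kappa-\theta_s)+c_t(\kappa+x_t)\\
&<-\mu+\kappa\Big(c_t+\sum_{s\in C}c_s\Big)<-\mu+\kappa\rho<0 .
\end{align*}
Thus $Z$ is good. The conclusions of Step 1 are invariant under the mirror, which exchanges $P^-$ and $P^+$. So if a free index $t$ has $c_t>1$, raising $K$ and lowering $t$ in $L$ gives a good path. We may now assume that $c_t,d_t\le1$ for all free $t$.

\emph{Step 3: reflection.}
For a path $X$, define
\[
R_X(s)=\max\big\{1,\lceil\rho(s-X(s))\rceil\big\},\qquad
\sigma_s(X)=R_X(s)-\rho(s-X(s))\in[0,1].
\]
The sequence $s-X(s)$ goes from $0$ to $q$ with increments in $\{0,1\}$. Since $\rho<1$ and $\rho q=p-1$, the sequence $R_X$ is a path. Using $\kappa(1+\rho)=\rho$ and $\mu(1+\rho)=1$, we obtain
\begin{equation}\label{eq:reflect}
\phi(R_X)=\sum_sd_s\,\sigma_s(X)-\rho\,\phi(X),\qquad
-\psi(R_X)=\sum_sc_s\big(1-\sigma_s(X)\big)+\rho\,\psi(X).
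\end{equation}

Suppose $\phi(F)\ge0$. Walk from $P^-$ up to $F$ through paths, raising one index at a time. To do this, list both sets in increasing order and decrease by one the first element that differs from its counterpart in $F$. The walk has at most $m^2$ steps. The paths $P^-$ and $F$ agree at $1,K-1,K,K+1$ and $m-1$, so only free indices are raised.

Some step $X\to X'$, raising an index $t$, has $\phi(X)<0\le\phi(X')$. Unless $X'$ is good, $\psi(X')>0$. Then \eqref{eq:reflect} gives
\[
\phi(R_X)>0\qquad\text{and}\qquad\psi(R_{X'})<0 .
\]
If $R_X=R_{X'}$, this path is good. Otherwise $R_X(t)=R_{X'}(t)+1$. Put $a=\sigma_t(X')$. Then $1-\sigma_t(X)=\rho-a$, so $0\le a\le\rho$. Also put $\sigma=\sigma_K(X)=\sigma_K(X')$. We have $\phi(X')<d_t$ and $\psi(X)>-c_t$. Keeping only the terms $K$ and $t$ of the sums in \eqref{eq:reflect} gives
\begin{align*}
\phi(R_{X'})&>\sigma-(\rho-a)d_t\ \ge\ \sigma-\rho+a,\\
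-\psi(R_X)&>1-\sigma-a\,c_t\ \ge\ 1-\sigma-a .
\end{align*}
The right-hand sides add up to $1-\rho>0$. So $\phi(R_{X'})>0$ or $\psi(R_X)<0$, and one of $R_{X'}$ and $R_X$ is good.

By the mirror, we also find a good path when $\psi(G)\le0$. The only remaining case is $\phi(F)<0<\psi(G)$. We have examined $O(m^2)$ explicitly given paths.
\end{proof}

\begin{lem}\label{lem:threshold}
In the second outcome of Lemma~\ref{lem:search}, agent 1 accepts every rank set with $X(K)\ge j+1$, and agent 2 accepts every rank set with $X(K)\le j$.
\end{lem}

\begin{proof}
Since $L$ and $U$ are paths with $L(K)=j$ and $U(K)=j+1$, we have
\begin{equation}\label{eq:range}
1\le j\le p-2,\qquad j+1\le K,\qquad p-j\le m-K .
\end{equation}
The smallest rank set $W$ with $W(K)\ge j+1$ consists of $K-j,\dots,K$ and the last $p-j-1$ ranks. In particular $m\in W$. The path $F$ consists of $1,\dots,j$, the ranks $K+1,\dots,K+p-1-j$, and $m$. With $\theta=\kappa K-j$, this gives
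\[
(1-\theta)F(t)+\theta\,W(t)\ \ge\
\begin{cases}
(1-\theta)t,&1\le t\le j,\\
\kappa K-\theta(K-t),&j\le t\le K,\\
\kappa K+(1-\theta)(t-K),&K\le t\le K+p-1-j,\\
\kappa(m-1)-\theta(m-1-t),&K+p-1-j\le t\le m-1 .
\end{cases}
\]
Each expression is at least $\kappa t$, because $\theta<\kappa<1-\theta$. Hence $(1-\theta)\phi(F)+\theta\phi(W)\ge0$, and $\phi(F)<0$ implies $\phi(W)>0$. So agent 1 accepts $W$ and every larger rank set.

By the mirror, $\psi(G)>0$ implies $\psi(W')<0$, where $W'$ is the largest rank set with $W'(K)\le j$. Since $1\in W'$, agent 2 accepts $W'$ and every smaller rank set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Apply Lemma~\ref{lem:search}. A good path yields an AEF-1 allocation by picking. In the other outcome, let $T_i$ be the set of agent $i$'s top $K$ items.

Suppose $T_1\ne T_2$, and take $g\in T_1\setminus T_2$. By \eqref{eq:range} we can choose $j+1$ items of $T_1$ including $g$, and $p-j$ items of $M\setminus T_2$ including $g$. Their union has at most $p$ items. Extend it to a bundle $A_1$ of size $p$. Then $|A_1\cap T_1|\ge j+1$ and $|A_1\cap T_2|\le j$, so the allocation is AEF-1 by Lemma~\ref{lem:threshold}.

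Suppose $T_1=T_2=T$. We test two allocations.
\begin{itemize}
\item $A_1$ occupies the ranks $W'$ in agent 1's ranking. Then $|A_1\cap T|=j$, so agent 2 is satisfied by Lemma~\ref{lem:threshold}. If agent 1 is not, then by monotonicity she is unsatisfied whenever $|A_1\cap T|\le j$.
\item $A_1$ occupies the ranks $W$ in agent 2's ranking. Then $|A_1\cap T|=j+1$, so agent 1 is satisfied. If agent 2 is not, then she is unsatisfied whenever $|A_1\cap T|\ge j+1$.
\end{itemize}
If both tests fail, no allocation with sizes $(p,q)$ is AEF-1.
\end{proof}

\subsection{Theorem~\ref{thm:fpt}}\label{apx:fpt}

\begin{proof}
Let $\delta=1/\lceil Dn/\varepsilon^2\rceil$, where $D\ge8$ is a sufficiently large absolute constant. Let $H=\max\{1,\lceil\log_2m\rceil\}$ and $\beta=1+\delta/(2H)$, so that $\beta^H\le1+\delta$. Two non-negative numbers are \emph{$\lambda$-close} if each is at most $\lambda$ times the other. For signatures, closeness is meant in every coordinate.

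\paragraph{Truncation}
Let $b_i$ be agent $i$'s $n$-th largest item value, with $b_i=0$ if $m<n$. Put $\tau_i=\delta\varepsilon b_i/(2m)$. The valuation $w_i$ replaces all values below $\tau_i$ by $0$. This changes each of the averages $u_i,u_i^-,u_i^+$ of any set by at most $\tau_i$.

\paragraph{Merging}
Place the items at the leaves of a binary tree of height at most $H$. A leaf stores all $n$ allocations of its item. An inner node forms all unions of one stored allocation from each child. It keeps one union for each occupied cell of the grid whose intervals, in every coordinate, are $\{0\}$ and $[\beta^k,\beta^{k+1})$ for $k\in\mathbb Z$.

Sizes and total values add under disjoint unions. For disjoint non-empty sets $S$ and $T$,
\begin{align*}
w_i^-(S\cup T)&=\min\{w_i^-(S)+w_i(T),\ w_i(S)+w_i^-(T)\},\\
w_i^+(S\cup T)&=\max\{w_i^+(S)+w_i(T),\ w_i(S)+w_i^+(T)\}.
\end{align*}
Allocations with close signatures have the same empty bundles. Hence replacing both parts of a union by parts with $\lambda$-close signatures gives a union with a $\lambda$-close signature. By induction, every allocation of the items below a node of height $k$ has a stored representative with a $\beta^k$-close signature. At the root, the representative is $(1+\delta)$-close.

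\paragraph{Repair}
For each allocation $B$ at the root, look for permitted sizes $s_1,\dots,s_n$ with sum $m$ such that each $s_h$ is $(1+\delta)$-close to $|B_h|$. Each $s_h$ ranges over an integer interval, so such sizes can be found greedily if they exist. If they do not exist, discard $B$.

We have $\big|s_h-|B_h|\big|\le\delta|B_h|$. So a bundle whose size must change has $k=|B_h|\ge1/\delta\ge8n$ items. In such a bundle, each agent marks her $\lceil k/(2n)\rceil$ most valuable items. At least $k/2-n>\delta k$ items stay unmarked. An unmarked item $g$ satisfies
\begin{equation}\label{eq:unmarked}
w_i(g)\le\frac{2n\,w_i^-(B_h)}{|B_h|}\qquad\text{for all }i,
\end{equation}
because $B_h$ without $i$'s best item still has $\lceil k/(2n)\rceil$ items worth at least $w_i(g)$, counting $g$ itself.

Move unmarked items from the bundles that are too large to those that are too small, until the sizes are $s_1,\dots,s_n$. Every altered bundle retains one of its unmarked items. The representative of an allocation satisfying $Q$ is never discarded, so the algorithm always returns an allocation satisfying $Q$.

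\paragraph{Running time}
A positive size lies in $[1,m]$. A positive value coordinate of agent $i$ is a sum of at most $m$ item values. It therefore lies in $[z,mz]$ for one of her $n-1$ largest values $z$, or else $b_i>0$ and it lies in $[\tau_i,mb_i]$. So each of the $3n^2+n$ coordinates meets
\[
O\Big(\frac{nH}\delta\log\frac{2m}{\delta\varepsilon}\Big)=\big(n\log(2m)/\varepsilon\big)^{O(1)}
\]
grid intervals. Since $(\ln 2m)^k\le k!\cdot2m$ for every $k$, each table has at most $(n/\varepsilon)^{O(n^2)}m$ entries. There are fewer than $m$ merges, each of which considers all pairs from two tables. Locating a cell, repairing an allocation and computing its ratio by \eqref{eq:def} take time polynomial in $|\mathcal I|$ and $1/\delta$. This gives the stated bound.

\paragraph{Ratio}
We may assume $\alpha^*\ge\varepsilon$. Let $A^*$ be an optimal allocation, and put $\nu_i=u_i(A_i^*)$. By \eqref{eq:def} and the inequalities $u_i^-\le u_i$ and $u_i^+\le2u_i$,
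\begin{equation}\label{eq:scale}
u_i^-(A_h^*)\le2\nu_i/\varepsilon\qquad\text{for all }i\text{ and }h,\text{ including }h=i.
\end{equation}
Either $A_i^*$ contains one of $i$'s top $n$ items, or another bundle contains two of them, or $m<n$. In each case \eqref{eq:scale} or the definition of $\nu_i$ gives $b_i/m\le2\nu_i/\varepsilon$. Thus $\tau_i\le\delta\nu_i$.

Let $B$ be the representative of $A^*$, and let $A$ be its repair. By \eqref{eq:unmarked}, \eqref{eq:scale} and closeness, every unmarked item of an altered bundle has
\[
w_i(g)\le2n(1+\delta)^2\cdot2\nu_i/\varepsilon\le\Delta_i,\qquad\text{where }\Delta_i=8n\nu_i/\varepsilon .
\]
Adding $g$ to a non-empty set $S$ increases $w_i$, $w_i^-$ and $w_i^+$ by
\[
w_i(g),\qquad\min\Big\{w_i(g),\max_{e\in S}w_i(e)\Big\},\qquad\max\Big\{w_i(g),\min_{e\in S}w_i(e)\Big\},
\]
respectively. Altered bundles always contain an unmarked item, so each move changes each of these totals by at most $\Delta_i$. Bundle $h$ takes part in at most $\delta|B_h|$ moves.

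The sizes $|A_h|$ and $|A_h^*|$ are $(1+\delta)^2$-close. If either is at most $1$, they are equal and the bundle is unaltered. Otherwise $|A_h|-1$ and $|A_h^*|-1$ are $(1+O(\delta))$-close, and $|B_h|=O(|A_h|-1)$. Dividing totals by sizes and undoing the truncation, we get for every $f\in\{u_i,u_i^-,u_i^+\}$ that
\begin{equation}\label{eq:error}
|f(A_h)-f(A_h^*)|\le O(\delta)f(A_h^*)+O(\delta)\Delta_i+2\tau_i\le\frac\varepsilon4\big(f(A_h^*)+\nu_i\big).
\end{equation}
The hidden constants are absolute, so the last inequality holds once $D$ is large enough.

Fix $i\ne h$. One alternative of \eqref{eq:def} holds in $A^*$; write it as $P\ge\alpha^*R$. We can choose it so that $P\ge\nu_i$. This is clear for the first alternative, and for the second when $|A_i^*|\ge2$. If the second holds with $|A_i^*|\le1$, then $u_i(A_h^*)=0$ and the first holds too.

Let $P'$ and $R'$ be the corresponding averages in $A$. By \eqref{eq:error},
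\[
P'\ge(1-\varepsilon/2)P\qquad\text{and}\qquad\alpha^*R'\le(1+\varepsilon/2)P .
\]
Hence $P'\ge(1-\varepsilon)\alpha^*R'$. This holds for every pair, so $\alpha(A)\ge(1-\varepsilon)\alpha^*\ge\alpha^*-\varepsilon$. The returned allocation is at least as good as $A$.
\end{proof}

\end{document}
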